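# A DIRECT PROOF OF THE CONVEX FORMULATIONS OF DATA ASSIMILATION FOR HAMILTON–JACOBI EQUATIONS WITH CONCAVE HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of a theorem of Claudel and Bayen on scalar Hamilton–Jacobi equations with a concave Hamiltonian and piecewise affine data on fixed line segments. The theorem states that data assimilation and data reconciliation are convex programs in the coefficients of the data, provided that the observation constraints are convex. For a triangular Hamiltonian, it also reduces the model constraints to finitely many explicit linear inequalities. Our proof computes no solution of the equation. The model constraints compare the data at two points, and each comparison is linear in the coefficients. In the triangular case, the comparisons between two segments are indexed by a polygon with at most six vertices, and only the vertices have to be checked.

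## 1. Introduction

**1.1. Motivation.** Measurements of a physical system rarely agree with its model. *Data reconciliation* enforces the model and stays as near as possible to the measurements. *Data assimilation* enforces the measurements and stays as near as possible to the model. Claudel and Bayen [5] proved that both problems are convex for the Hamilton–Jacobi (HJ) equation of traffic flow, with a concave Hamiltonian and *piecewise affine* (PWA) data, although the equation is nonlinear.

Their proof studies the partial solution generated by each affine piece of the data. The solution is decomposed by the inf-morphism property, and the partial solution of each type of piece is shown to be concave in its coefficients. For triangular Hamiltonians, the proof then uses closed forms of the partial solutions, with ten cases in all, obtained by extending [4, 12]. It locates their breakpoints in nine families of constraints. The later treatment [3] follows the same route with more types of pieces, and the network formulation [10] also relies on closed forms.

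We work with pairs of data points instead. For PWA data on fixed segments and convex observation constraints, we prove the following statements.

1. For every upper semicontinuous concave Hamiltonian, the coefficients compatible with both the model and the observations are the solutions of a convex feasibility problem (Theorem 4.3).
2. Under the same assumptions, data reconciliation and data assimilation are solved by one convex program (Theorem 4.3).
3. For a triangular Hamiltonian, the model constraints amount to at most six explicit linear inequalities per ordered pair of segments. With the 1-, 2-, or ∞-norms, the program is linear or quadratic (Theorem 5.1 and Proposition 5.2).

The first two statements are the main result of [5], and the third is its explicit instantiation. We also recover the constraint list of [5, Proposition 6.2], after correcting misprints and adding constraints at the final time that the printed list omits (section 5.3).

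The tools are classical. Two-point compatibility conditions for HJ equations appear in Lions [11] and, for traffic flow, in the variational theory of Daganzo [6, 7], where the cost associated with a triangular Hamiltonian is known to be linear. Our convexity argument is the half-space argument of weak KAM theory [9, Propositions 3.2(4) and 3.3(1)], applied to data on segments. Checking a polytope of linear constraints at its vertices is standard in robust optimization [2]. The contribution of this article is to let both data points vary at once. The triangular constraint is then affine on a single polygon, so the closed forms and the distinction between types of pieces are no longer needed.

Section 2 fixes the notion of solution, and section 3 derives the two-point conditions. Section 4 proves convexity. Section 5 treats triangular Hamiltonians.

## 2. Scalar Hamilton–Jacobi equations

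On the domain $D:=[0,t_{\max}]\times[\xi,\chi]$, we consider

$$\frac{\partial \mathbf M}{\partial t}-\psi\left(-\frac{\partial \mathbf M}{\partial x}\right)=0. \tag{2.1}$$

The Hamiltonian $\psi:\mathbb R\to\mathbb R\cup\{-\infty\}$ is concave, upper semicontinuous, and not identically $-\infty$. Its Legendre–Fenchel transform is

$$\varphi^*(u):=\sup_{\rho\in\mathbb R}\,[\rho u+\psi(\rho)]\in\mathbb R\cup\{+\infty\}. \tag{2.2}$$

The set $\mathrm{Dom}(\varphi^*)$ on which it is finite is nonempty, because $\psi$ has an affine majorant.

DEFINITION 2.1 (solution). *The solution associated with a value condition $\mathbf c:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ is given by the Lax–Hopf formula*

$$\mathbf M_{\mathbf c}(t,x):=\inf_{u\in\mathrm{Dom}(\varphi^*),\ T\ge0}\big[\mathbf c(t-T,x+Tu)+T\varphi^*(u)\big]. \tag{2.3}$$

This is the definition adopted in [5, Definition 3.4]. Its interpretation as a Barron–Jensen/Frankowska solution of (2.1) is given in [1] and is not used below.

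## 3. Compatibility conditions

Let $J$ be a finite set. For $j\in J$, let the *piece* $\mathbf c_j$ be a function that is real-valued on a set $S_j\subset D$ and equals $+\infty$ elsewhere. Put $\mathbf c:=\min_{j\in J}\mathbf c_j$. The letters $y$ and $z$ denote points of the $(t,x)$-plane.

PROPOSITION 3.1 (two-point conditions). *The following are equivalent.*

(i) *The solution takes all the prescribed values: $\mathbf M_{\mathbf c}=\mathbf c_j$ on $S_j$ for all $j\in J$.*

(ii) *$\mathbf M_{\mathbf c_i}\ge\mathbf c_j$ on $S_j$ for all $i,j\in J$.*

(iii) *For all $i,j\in J$, the inequality*

$$\mathbf c_j(z)-\mathbf c_i(y)\le T\varphi^*(u) \tag{3.1}$$

*holds whenever $y\in S_i$, $z\in S_j$, and $z-y=(T,-Tu)$ with $T\ge0$ and $u\in\mathrm{Dom}(\varphi^*)$.*

*Proof.* An infimum is at least $\mathbf c_j(z)$ exactly when each of its terms is. By (2.3), condition (iii) is therefore equivalent to (ii), and also to the condition that $\mathbf M_{\mathbf c}\ge\mathbf c_j$ on $S_j$ for all $j$. The latter is (i), since the term $T=0$ always gives $\mathbf M_{\mathbf c}\le\mathbf c\le\mathbf c_j$. □

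Condition (ii) is the form in which the model constraints are stated in [5, (3.3)].

## 4. Convex data assimilation and data reconciliation

**4.1. Decision variable and constraints.** The locations of the data are known, while their values are to be estimated.

DEFINITION 4.1 (PWA value condition). *Each $S_j$ is a fixed closed line segment, and $\mathbf c_j$ is affine on $S_j$. The pieces depend on a decision variable $\theta\in\mathbb R^d$ in such a way that $\mathbf c_j(z)$ is affine in $\theta$ for each $z\in S_j$.*

The segments may have any direction, and they may cross, overlap, or reduce to points. This covers initial, intermediate, boundary, and internal conditions. It also covers both decision variables of [5]: the slopes and intercepts in [5, (5.4)], and the flows and labels in [5, (6.5)].

DEFINITION 4.2 (model and observation constraints). *The set $\mathcal M(\psi)$ consists of the $\theta$ for which the conditions of Proposition 3.1 hold. Given $\theta_{\rm obs}\in\mathbb R^d$, a convex error function $f:\mathbb R^d\to\mathbb R$, and a tolerance $e_{\rm m}$, we put*

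$$\mathcal F:=\{\theta:\ f(\theta-\theta_{\rm obs})\le e_{\rm m}\}.$$

Fix $1\le p\le\infty$ and measure distances in the norm $\|\cdot\|_p$. Data reconciliation asks for a point of $\mathcal M(\psi)$ nearest to $\mathcal F$. Data assimilation asks for a point of $\mathcal F$ nearest to $\mathcal M(\psi)$.

**4.2. The convex program.**

THEOREM 4.3 (convex formulations [5]). *Let $\psi$ be as in section 2, and let the data be as in Definitions 4.1 and 4.2. Then $\mathcal M(\psi)$ is closed and convex, finding $\theta\in\mathcal M(\psi)\cap\mathcal F$ is a convex feasibility problem, and*

$$\text{minimize }\ \|\theta_1-\theta_2\|_p\quad\text{subject to}\quad\theta_1\in\mathcal M(\psi),\quad\theta_2\in\mathcal F \tag{4.1}$$

*is a convex program. If both sets are nonempty, the first components of its minimizers are exactly the solutions of the reconciliation problem, and the second components are exactly those of the assimilation problem.*

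*Proof.* Each inequality (3.1) is affine in $\theta$, and the family of these inequalities is indexed by a set that does not depend on $\theta$. Hence $\mathcal M(\psi)$ is closed and convex. So is $\mathcal F$, as a sublevel set of a finite convex function. The objective of (4.1) is a norm of a linear function, and is therefore convex.

The distance to a nonempty closed set is attained. Minimizing first over $\theta_2$ thus turns (4.1) into the reconciliation problem, and minimizing first over $\theta_1$ turns it into the assimilation problem. □

## 5. Linear and quadratic programs for triangular Hamiltonians

We now take

$$\psi(\rho)=\begin{cases}v\rho&\text{if }\rho\le k_c,\\ w(\rho-k_m)&\text{if }\rho>k_c,\end{cases}\qquad w<0<v,\qquad vk_c=w(k_c-k_m). \tag{5.1}$$

**5.1. Reduction to the vertices of a polygon.** Introduce the linear forms

$$a(t,x):=vt-x,\qquad b(t,x):=x-wt.$$

Parametrize each $S_j$ by an affine map $z_j$ from $[0,1]$ onto $S_j$, and set

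$$P_{ij}:=\big\{(r,s)\in[0,1]^2:\ a(z_j(s)-z_i(r))\ge0,\ \ b(z_j(s)-z_i(r))\ge0\big\}. \tag{5.2}$$

This set is a square cut by two affine inequalities. It is thus a convex polygon with at most six vertices, possibly a segment, a point, or empty. It does not depend on $\theta$.

THEOREM 5.1 (linear model constraints). *Let $\psi$ be given by (5.1), and let the data be as in Definition 4.1. Then $\theta\in\mathcal M(\psi)$ if and only if*

$$\mathbf c_j(z_j(s))-\mathbf c_i(z_i(r))\le k_c\,a\big(z_j(s)-z_i(r)\big) \tag{5.3}$$

*for all $i,j\in J$ and all vertices $(r,s)$ of $P_{ij}$. These are at most $6|J|^2$ linear inequalities in $\theta$.*

*Suppose also that $f=\|\cdot\|_q$, $e_{\rm m}\ge0$, and $p,q\in\{1,2,\infty\}$. Then (4.1) is equivalent to a linear program if $p,q\in\{1,\infty\}$. Otherwise it is equivalent to a convex quadratic program, with one quadratic constraint when $q=2$.*

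*Proof.* The function $\rho\mapsto\rho u+\psi(\rho)$ has slope $u+v$ to the left of $k_c$ and slope $u+w$ to the right. Hence $\mathrm{Dom}(\varphi^*)=[-v,-w]$, and $\varphi^*(u)=k_c(u+v)$ on this interval. The vectors $(T,-Tu)$ in (3.1) therefore fill the cone generated by $(1,v)$ and $(1,w)$, which is $\{a\ge0,\ b\ge0\}$. Moreover $T\varphi^*(u)=k_c\,a(T,-Tu)$. So condition (iii) of Proposition 3.1 says that (5.3) holds on the whole of each $P_{ij}$.

Both sides of (5.3) are affine in $(r,s)$, and $P_{ij}$ is the convex hull of its vertices. Hence (5.3) holds on $P_{ij}$ if and only if it holds at the vertices.

For the last assertions, a 1-norm or an ∞-norm is expressed by linear inequalities using slack variables, and a 2-norm is squared. □

**5.2. Explicit instantiation.** For $\lambda\in\{a,b\}$ and a point $e$, put

$$\sigma_j^\lambda(e):=\frac{\lambda(e-z_j(0))}{\lambda(z_j(1)-z_j(0))}$$

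when the denominator is nonzero. This is the parameter at which the line carrying $S_j$ meets the characteristic through $e$. The characteristic has speed $v$ if $\lambda=a$, and speed $w$ if $\lambda=b$.

PROPOSITION 5.2 (list of vertices). *The vertices of $P_{ij}$ are those of the following points that are defined and belong to $P_{ij}$:*

(a) *the four points of $\{0,1\}^2$;*

(b) *the points $\big(\varepsilon,\sigma_j^\lambda(z_i(\varepsilon))\big)$ and $\big(\sigma_i^\lambda(z_j(\varepsilon)),\varepsilon\big)$, for $\varepsilon\in\{0,1\}$ and $\lambda\in\{a,b\}$;*

(c) *the solution of $z_i(r)=z_j(s)$, when the segments have linearly independent directions.*

*Proof.* A point of $P_{ij}$ is a vertex exactly when two of the six defining inequalities, with independent linear parts, are equalities there. Two sides of the square give (a). One side and one of the equations $a=0$, $b=0$ give (b). The two equations $a=b=0$ give (c). □

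This completes the proof of the three statements in the introduction.

In case (b), the right-hand side of (5.3) is $0$ if $\lambda=a$. If $\lambda=b$, it is $k_m$ times the spatial distance between the two points, since $k_c(v-w)=-wk_m$. These are Newell's bounds on cumulative vehicle counts [13].

**5.3. Comparison with the constraints of Claudel and Bayen.** The constraints in [5, Proposition 6.2] are written as tests on partial solutions. They can be read off from the vertices as follows.

COROLLARY 5.3 (seven test points). *Let $\psi$ and the data be as in Theorem 5.1. Let $Z_{ij}$ consist of the endpoints of $S_j$ and the points where $S_j$ is met transversally by $S_i$, or by one of the four forward rays of speeds $v$ and $w$ from the endpoints of $S_i$. Then $\theta\in\mathcal M(\psi)$ if and only if*

$$\mathbf M_{\mathbf c_i}(z)\ge\mathbf c_j(z)\qquad\text{for all }i,j\in J\text{ and }z\in Z_{ij}. \tag{5.4}$$

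*Proof.* Necessity follows from Proposition 3.1(ii). Conversely, if $(r,s)$ is a vertex of $P_{ij}$, then $z_j(s)\in Z_{ij}$ by Proposition 5.2. Bounding the infimum $\mathbf M_{\mathbf c_i}(z_j(s))$ by its term at $z_i(r)$ turns (5.4) into (5.3). □

In [5, Definition 6.1], the internal pieces have positive speed. The boundary pieces lie over time intervals $[n\tau,(n+1)\tau]$, $n\le n_{\max}$, and consecutive ones agree at their common endpoint.

For two internal pieces, (5.4) gives the seven tests of [5, (6.13)]. Here one must read $t_{\max}(p)$ on the left of (ix)(b), and $w$ for $v$ in the numerators of $t_{10},x_{10},t_{11},x_{11}$. The use of whole lines in place of rays and segments there only adds necessary conditions.

When a boundary piece is involved, some tests are redundant:

- If $S_i$ is a boundary piece, only the rays entering the road matter. Every other transversal crossing is an endpoint of $S_j$.
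- If $S_i$ is internal and $S_j$ is a boundary piece, only the rays directed toward that boundary matter. Every other crossing is an endpoint of $S_i$, and so lies on such a ray.
- Inequality (5.3) involves only two points and the values prescribed there. An endpoint shared by consecutive boundary pieces can therefore be assigned to the later piece.

What remains is [5, (6.7)–(6.12)], together with the tests arising from the two boundary points at the final time $(n_{\max}+1)\tau$.

These last tests are missing from the printed list, and they cannot all be dropped. Suppose that there are no internal pieces, and that the road is too long for a characteristic to cross it within the time horizon. The printed list then places no restriction on the last inflow $q_{\rm in}(n_{\max})$. For the last upstream piece $j$, however, the vertex $(0,1)$ of $P_{jj}$ requires $q_{\rm in}(n_{\max})\le vk_c$. This is the usual capacity bound [8].

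## 6. Conclusion

For a concave Hamiltonian and PWA data on fixed segments, the model constraints are linear inequalities between pairs of prescribed values, which gives the convexity theorem of [5]. For a triangular Hamiltonian, the pairs form polygons whose vertices give the explicit linear constraints. One rule covers initial, boundary, and internal data, so measurements along a new type of segment require no new solution formula.
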